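# On the complexity of proximal decomposition for support vector machines: working set size and the tail of the kernel spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic program of support vector machine training, with $l$ variables, upper bound $C$, one equality constraint and an arbitrary positive semidefinite Hessian $Q$. For every working set size $3\le q\le l$ we define a randomized selection rule, based on centers of gravity, that reads only the columns of $Q$ it selects. We use it in the proximal point decomposition method of Palagi and Sciandrone, with a proximal parameter suited to the spectrum. Started at the origin, the method reaches objective accuracy $\epsilon\le lC/2$ in $O\big((l/q)(\ln(lC/\epsilon)+C^2T/\epsilon)\big)$ expected iterations. Here $T$ is the sum of all but the $r$ largest eigenvalues of $Q$, and $r$ equals $q$ up to a logarithmic factor. If the $i$th eigenvalue is at most $Al\,i^{-1-\beta}$ for a fixed $\beta>0$, then $T$ can be replaced by $Al\,q^{-\beta}$. On this class, for even $l\ge4q$, no selection rule halves the initial error faster in the worst case, up to a constant factor. Finally, extrapolating the center of the proximal term replaces $C^2T/\epsilon$ by its square root, up to a logarithmic factor. A selection costs $O(lq^2)$ arithmetic operations, plus optimization and sampling in dimension at most $q$.

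*Keywords:* Support vector machines; Decomposition methods; Proximal point; Working set selection; Iteration complexity

## 1. Introduction

Training a support vector machine (SVM) [1] on examples $(x^i,y_i)$, $i=1,\dots,l$, with labels $y_i\in\{-1,1\}$ and kernel $K$, amounts to solving

$$
\min\ f(\alpha)=\tfrac12\alpha'Q\alpha-e'\alpha\qquad\text{s.t.}\quad y'\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $e$ is the vector of ones, $C>0$, and the matrix $Q$, with entries $y_iy_jK(x^i,x^j)$, is positive semidefinite. When $l$ is large, $Q$ cannot be stored. Decomposition methods, such as SVM$^{light}$ [2] and SMO [3], therefore modify at each iteration only the variables in a *working set* $W$ of size at most $q$, and compute only the corresponding columns of $Q$.

Lin [4] proved the convergence of SVM$^{light}$ when all the $q\times q$ principal submatrices of $Q$ are nonsingular. Palagi and Sciandrone [5] dispensed with this assumption in their proximal point decomposition (PPD) algorithm, whose subproblem at the iterate $\alpha^k$ is

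$$
\min\ f(\alpha)+\tau\|\alpha-\alpha^k\|^2\qquad\text{s.t.}\quad \alpha\text{ feasible for (1)},\quad \alpha_i=\alpha_i^k\ \ (i\notin W). \tag{2}
$$

Their analysis is asymptotic. They expected the proximal term to be of computational value for $q>2$, and left the inexact solution of (2) for future work. This raises the question of what a large working set can achieve, and how $\tau$ should be related to $q$.

Polynomial iteration bounds were obtained by Hush and Scovel [6] and improved by List and Simon [7]. For working sets of constant size, the latter give an error $\epsilon$ in the objective after

$$
O\Big(l\Big(\ln\frac{lC}{\epsilon}+\frac{C^2\,l\max_iQ_{ii}}{\epsilon}\Big)\Big) \tag{3}
$$

iterations. Further sublinear and linear rates are proved in refs. [8–11]. In these analyses the progress of a step is limited by the largest curvature of a block. To our knowledge, none of them yields a bound that decreases faster than $1/q$. Since an iteration costs $q$ columns, such bounds show no saving from large working sets.

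More is known in the absence of constraints. For linear systems and smooth unconstrained problems, suitably sampled blocks give rates that do not depend on the largest eigenvalues of the Hessian [12–14], and ref. [14] uses regularized block steps for this purpose. Those proofs rely on an explicit formula for the block step, which is lost when the variables are bounded.

In this paper we obtain such a rate for problem (1). Let $\lambda_1\ge\dots\ge\lambda_l$ be the eigenvalues of $Q$, and let $T(r)=\sum_{i>r}\lambda_i$. We define a new randomized selection rule for $3\le q\le l$, and prove the following.

* If a log-determinant involving $Q/\tau$ is at most a fixed multiple of $q$, then one subproblem can collect a fraction of order $q/l$ of the decrease of a proximal point step on *all* the variables. Given an estimate of that decrease, the rule finds such a working set with probability at least $1/2$, and reads no column outside it (Theorem 1).
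* With a suitable $\tau$, starting from the origin, and for $\epsilon\le lC/2$, the expected number of iterations is
$$
O\Big(\frac lq\Big(\ln\frac{lC}{\epsilon}+\frac{C^2\,T(r)}{\epsilon}\Big)\Big), \tag{4}
$$
where $r$ is the integer part of a quantity of order $q/\ln(2+q\lambda_1C^2/\epsilon)$. Each subproblem need only be solved to half of its optimal decrease (Theorem 2 and Corollary 1).
* For even $l\ge4q$ and any prescribed upper bounds on the eigenvalues, some instance forces every selection rule to take a number of iterations of the order (4) at $\epsilon=lC/2$, where the tail is that of the prescribed bounds and $r=4q$ (Theorem 3). For polynomially decaying eigenvalues, the upper and lower bounds agree up to a constant factor.
* This lower bound can be overcome by moving the center of the proximal term. The ratio $C^2T(r)/\epsilon$ is then replaced by its square root, up to a logarithmic factor (Theorem 4).

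Thus nearly singular blocks, which are the obstacle in ref. [4], are what makes large working sets profitable.

We use several known ideas. Splitting a feasible direction into sparse ones underlies refs. [6,7,9]. Cutting at an approximate center of gravity is the method of Levin and Newman, in the randomized form of ref. [15]. Comparing a minimum with a Gaussian integral through a log-determinant is familiar from Bayesian prediction [16]. The outer loop of Theorem 4 is the accelerated proximal point method [17–19]. The new element is a selection rule in which the proximal term controls this determinant.

Our measure of complexity is the number of iterations, each involving $q$ kernel columns and $O(lq)$ storage. We make no claim about running time. When $Q$ is very close to a matrix of low rank, methods that replace $Q$ by that matrix [20,21] can be faster than any method that computes all the columns.

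Section 2 collects preliminary facts. Section 3 defines the rule and the algorithm, and section 4 contains their analysis. Section 5 gives the lower bound and section 6 the accelerated method. Section 7 discusses extensions and limitations.

## 2. Notation and preliminary results

The propositions of this section are proved in the Appendix. We denote by $\mathcal F$ the feasible set of (1) and by $f^*$ its optimal value. We fix $3\le q\le l$ and put $m=\lfloor q/3\rfloor$. We write $Q=XX'$ with $X\in R^{l\times l}$; this factor is never computed. Arithmetic is exact, and constants in $O(\cdot)$ are absolute unless otherwise stated. In sections 2–4, except in Corollary 1, the term $-e'\alpha$ of $f$ may be replaced by any affine function.

For $\alpha\in\mathcal F$ and $\tau>0$, the optimal decrease in subproblem (2) is

$$
\Gamma(\alpha,W)=\max\{f(\alpha)-f(\alpha+d)-\tau\|d\|^2:\ \alpha+d\in\mathcal F,\ d_i=0\text{ for }i\notin W\}.
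$$

The decrease of a full proximal point step is $\Delta(\alpha)=\Gamma(\alpha,\{1,\dots,l\})$. With $g=\nabla f(\alpha)$, we define for $v\in R^l$

$$
G(v)=\max\{-(g+Xv)'\delta-\tau\|\delta\|^2:\ \alpha+\delta\in\mathcal F\}. \tag{5}
$$

Given the vector $g+Xv$, problem (5) is a projection onto $\mathcal F$ and can be solved in $O(l)$ operations [22].

**PROPOSITION 1** *Let $\alpha\in\mathcal F$.*

(i) *For every $v\in R^l$ we have $\Delta(\alpha)\le\frac12\|v\|^2+G(v)$.*

(ii) *If $\alpha^*$ is a solution and $E=f(\alpha)-f^*>0$, then*
$$\Delta(\alpha)\ge \frac{E^2}{2E+4\tau\|\alpha-\alpha^*\|^2}.$$

The next result is a randomized form of Carathéodory's theorem.

**PROPOSITION 2** *Let $u,w\in R^N$ and $\eta>0$. In $O(N)$ operations one can draw a vector $z\ge0$ with at most three nonzero components such that $\mathbb E z=\eta e$ and, for every outcome,*
$$e'z=\eta N,\qquad u'z=\eta\,u'e,\qquad w'z=\eta\,w'e.$$

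We call a point *central* for a probability measure if every closed half-space containing it has measure at least $1/3$.

**PROPOSITION 3** *Let $\mu$ have density proportional to $\exp(-U)$ on $R^N$, where $U$ is strongly convex with Lipschitz gradient. Let $\kappa$ be the ratio of the Lipschitz constant to the modulus of convexity, and let $\bar v$ and $\Sigma$ be the mean and covariance of $\mu$.*

(i) *Every $v$ with $(v-\bar v)'\Sigma^{-1}(v-\bar v)\le1/900$ is central.*

(ii) *Given the two constants, the minimizer of $U$, and $\zeta\in(0,1)$, such a point can be found with probability at least $1-\zeta$. The number of operations and evaluations of $U$ is polynomial in $N$, $\ln\kappa$ and $1/\zeta$.*

The link between $\tau$, $q$ and the spectrum is given by the nonincreasing function

$$
\mathcal I(\tau)=\ln\det\Big(I+\frac{m}{4l\tau}Q\Big)=\sum_{i=1}^l\ln\Big(1+\frac{m\lambda_i}{4l\tau}\Big).
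$$

**PROPOSITION 4** *We have $\mathcal I(\tau)\le m/40$ in each of the following cases.*

(i) *$\tau\ge\max\{\tau_0,\,20\,T(r)/l\}$, where $\tau_0>0$ is arbitrary and*
$$r=\Big\lfloor \frac{m}{80\ln(2+m\lambda_1/(4l\tau_0))}\Big\rfloor.$$

(ii) *$\lambda_i\le Al\,i^{-1-\beta}$ for all $i$, with $A,\beta>0$, and $\tau\ge c_\beta A\,m^{-\beta}$, where $c_\beta>0$ depends only on $\beta$.*

## 3. A center of gravity rule for the PPD algorithm

The rule builds $W$ in at most $m$ stages and adds at most three indices at each stage. It also builds a convex function $\Phi_t$ whose minimum is a lower bound on $\Gamma(\alpha,W)$.

New indices are chosen from the violation of optimality at a trial point. This point corresponds to the center of gravity of the density $\exp(-\Phi_t/\theta)$, where $\theta>0$ is the decrease sought from one stage. Each stage then reduces the integral of this density by a constant factor. The integral can fall either because the minimum of $\Phi_t$ rises or because the density becomes narrower, and the proximal term limits the second effect.

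**CG RULE**

*Data:* $\alpha\in\mathcal F$, $g=\nabla f(\alpha)$, $\tau>0$, $\theta>0$.

*Initialization:* Set $W=\emptyset$ and $\Phi_0(v)=\frac12\|v\|^2$.

*For* $t=1,\dots,m$:

(i) Let $\mu_{t-1}$ be the probability measure on $R^l$ with density proportional to $\exp(-\Phi_{t-1}/\theta)$. Compute $d^t\in\operatorname{span}\{p^1,\dots,p^{t-1}\}$ such that $v^t=X'd^t$ is central for $\mu_{t-1}$, with conditional probability at least $1-1/(4m)$. In particular, $d^1=0$.

(ii) Compute $g^t=\nabla f(\alpha+d^t)=g+Xv^t$, the value $G(v^t)$, and the maximizer $\delta^t$ in (5). If $G(v^t)<2l\theta$, leave the loop. If in addition $\|v^t\|^2\le2l\theta$, declare that $\theta$ is *rejected*.

(iii) Set $z_i^t=1/(2l)$ for $i\in W$. Draw the components $z_i^t$, $i\notin W$, by Proposition 2, with
$$\eta=\frac1{2l},\qquad u_i=y_i\delta_i^t,\qquad w_i=-g_i^t\delta_i^t-\tau(\delta_i^t)^2.$$
Add to $W$ the new indices with $z_i^t>0$.

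(iv) Set $p_i^t=z_i^t\delta_i^t$ for all $i$, and $\gamma_t=\tau\sum_iz_i^t(\delta_i^t)^2$. Define
$$
\varphi_t(v)=\max_{0\le s\le1}\{-s(g+Xv)'p^t-s^2\gamma_t\},\qquad \Phi_t=\Phi_{t-1}+\varphi_t .
$$

*Return* $W$.

We show at the end of section 4 that step (i) can be carried out using only the submatrix of $Q$ indexed by $W$. The decomposition method is the following.

**CG-PPD ALGORITHM**

*Data:* $\alpha^0\in\mathcal F$, $\tau>0$, and a positive number $B\ge f(\alpha^0)-f^*$.

*Initialization:* Set $\theta_0=B/(3l)$.

*For* $k=0,1,\dots$:

1. Select $W^k$ by the CG rule at $\alpha^k$, with $\theta=\theta_k$.
2. Find $\alpha^{k+1}\in\mathcal F$, equal to $\alpha^k$ outside $W^k$, such that
$$
f(\alpha^k)-f(\alpha^{k+1})-\tau\|\alpha^{k+1}-\alpha^k\|^2\ge\tfrac12\Gamma(\alpha^k,W^k). \tag{6}
$$
3. Set $\theta_{k+1}=\theta_k/2$ if $\theta_k$ was rejected, and $\theta_{k+1}=\theta_k$ otherwise.

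The exact solution of (2) satisfies (6), but the proximal term also allows a truncation fixed in advance. Let $Q_{WW}$ be the principal submatrix indexed by $W=W^k$, and put $\kappa_W=1+\|Q_{WW}\|/(2\tau)$. The optimal step $d^*$ satisfies $\tau\|d^*\|^2\le\Gamma$. Hence $j$ accelerated projected gradient steps from $\alpha^k$ leave an error of at most $4\kappa_W\Gamma/(j+1)^2$ [23], and $\lceil\sqrt{8\kappa_W}\rceil$ steps ensure (6).

## 4. Convergence analysis

We first study one call of the CG rule. Let $n\le m$ be the number of completed stages, and put $Z=\sum_{t\le n}\operatorname{diag}(z^t)$. By Proposition 2, every completed stage satisfies

$$
y'p^t=\frac{y'\delta^t}{2l}=0,\qquad -(g+Xv^t)'p^t-\gamma_t=\frac{G(v^t)}{2l}\ge\theta. \tag{7}
$$

In particular $p^t\ne0$, so $\gamma_t>0$.

The weight $z_i^t$ is zero before $i$ enters $W$, at most $1/2$ when it enters, and $1/(2l)$ afterwards. Moreover, whether stage $t$ is completed is decided before $z^t$ is drawn, and the conditional mean of $z^t$ is $e/(2l)$. Therefore

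$$
0\preceq Z\preceq I,\qquad \mathbb E Z\preceq\frac m{2l}I. \tag{8}
$$

**LEMMA 1** *The returned set satisfies $\Gamma(\alpha,W)\ge\min_v\Phi_n(v)$.*

*Proof* For $s\in[0,1]^n$ let $d(s)=\sum_ts_tp^t$. Then

$$
\Phi_n(v)=\max_{s\in[0,1]^n}\Big\{\tfrac12\|v\|^2-(g+Xv)'d(s)-\sum_ts_t^2\gamma_t\Big\}.
$$

The expression in braces is concave in $s$, which ranges over a compact convex set, and it is strongly convex in $v$. We may therefore exchange minimum and maximum. The minimum in $v$ is attained at $X'd(s)$, so

$$
\min_v\Phi_n(v)=\max_{s\in[0,1]^n}\Big\{f(\alpha)-f(\alpha+d(s))-\sum_ts_t^2\gamma_t\Big\}. \tag{9}
$$

The vector $d(s)$ vanishes outside $W$, and $y'd(s)=0$ by (7). By (8), its component $d_i(s)=\sum_tz_i^t\,s_t\delta_i^t$ is a convex combination of $0$ and of the numbers $s_t\delta_i^t$. All these numbers lie in $[-\alpha_i,C-\alpha_i]$, so $\alpha+d(s)\in\mathcal F$. Convexity of the square also gives

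$$
\tau\|d(s)\|^2\le\tau\sum_i\sum_tz_i^ts_t^2(\delta_i^t)^2=\sum_ts_t^2\gamma_t.
$$

Thus the right-hand side of (9) is at most $\Gamma(\alpha,W)$. ■

We now compare this minimum with the ratios

$$
V_t=\frac{\int\exp(-\Phi_t(v)/\theta)\,dv}{\int\exp(-\Phi_0(v)/\theta)\,dv}.
$$

**LEMMA 2** *Let $M=I+X'ZX/(2\tau)$. Then*
$$\min_v\Phi_n(v)\ge\theta\big(-\ln V_n-\tfrac12\ln\det M\big).$$

*Proof* For $\gamma>0$, the scalar function $\xi\mapsto\max_{0\le s\le1}(s\xi-s^2\gamma)$ is differentiable. Its derivative is the projection of $\xi/(2\gamma)$ onto $[0,1]$, which has Lipschitz constant $1/(2\gamma)$. If $v^*$ minimizes $\Phi_n$, it follows that for every $h\in R^l$

$$
\Phi_n(v^*+h)\le\Phi_n(v^*)+\tfrac12\|h\|^2+\sum_t\frac{((Xh)'p^t)^2}{4\gamma_t}.
$$

The Cauchy–Schwarz inequality gives

$$
((Xh)'p^t)^2=\Big(\sum_iz_i^t\delta_i^t(Xh)_i\Big)^2\le\frac{\gamma_t}{\tau}\sum_iz_i^t(Xh)_i^2. \tag{10}
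$$

Hence $\Phi_n(v^*+h)\le\Phi_n(v^*)+\frac12h'Mh$. Integrating in $h$, we get
$$V_n\ge\exp(-\Phi_n(v^*)/\theta)\,(\det M)^{-1/2},$$
which is the assertion. ■

**LEMMA 3** *Assume that all the computed points $v^t$ are central and that $\theta$ is not rejected. Then $V_n\le\exp(-m/5)$.*

*Proof* We distinguish two cases.

a. Let $n=m$. Taking $s=0$ shows that $\varphi_t\ge0$. Taking $s=1$ and using (7) shows that $\varphi_t\ge\theta$ on the set $\{v:(v-v^t)'X'p^t\le0\}$. This set is a half-space containing $v^t$, or the whole space, so its $\mu_{t-1}$-measure is at least $1/3$. Thus

$$
\frac{V_t}{V_{t-1}}=\int\exp(-\varphi_t/\theta)\,d\mu_{t-1}\le\frac{2+\exp(-1)}3<\exp(-1/5).
$$

Multiplying over $t=1,\dots,m$ gives the result.

b. Let $n<m$. The loop was left at stage $n+1$ without rejection, so $\|v^{n+1}\|^2>2l\theta$. Consider the half-space $\mathcal H=\{v:v'v^{n+1}\ge\|v^{n+1}\|^2\}$. It contains $v^{n+1}$, so $\mu_n(\mathcal H)\ge1/3$. Since $\Phi_n\ge\Phi_0$, and $\mu_0$ is the centered Gaussian measure with covariance $\theta I$,

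$$
V_n\,\mu_n(\mathcal H)\le\mu_0(\mathcal H)\le\exp\big(-\|v^{n+1}\|^2/(2\theta)\big)\le\exp(-l).
$$

As $l\ge3m$, we obtain $V_n\le3\exp(-3m)\le\exp(-m/5)$. ■

These lemmas yield the main property of the rule.

**THEOREM 1** *Assume that $\mathcal I(\tau)\le m/20$. For every $\alpha\in\mathcal F$ and $\theta>0$, the CG rule returns a set with $|W|\le q$, and the following hold.*

(i) *If $\theta$ is rejected, then $\Delta(\alpha)\le3l\theta$.*

(ii) *With probability at least $1/2$, either $\theta$ is rejected or $\Gamma(\alpha,W)\ge m\theta/10$.*

*In particular, if $\Delta(\alpha)/(6l)\le\theta<\Delta(\alpha)/(3l)$, then with probability at least $1/2$*

$$
\Gamma(\alpha,W)\ge\frac{m}{60\,l}\,\Delta(\alpha).
$$

*Proof* Each stage adds at most three indices, so $|W|\le3m\le q$. Assertion (i) follows from Proposition 1(i).

The function $\ln\det$ is concave and monotone on positive definite matrices, and $X'X$ has the same eigenvalues as $Q$. Jensen's inequality and (8) therefore give

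$$
\mathbb E\ln\det M\le\ln\det\Big(I+\frac m{4l\tau}X'X\Big)=\mathcal I(\tau)\le\frac m{20}.
$$

Since $\ln\det M\ge0$, the probability that $\ln\det M>m/5$ is at most $1/4$. The probability that some $v^t$ is not central is also at most $1/4$. Outside these two events, if $\theta$ is not rejected, Lemmas 1–3 give

$$
\Gamma(\alpha,W)\ge\theta\Big(\frac m5-\frac m{10}\Big)=\frac{m\theta}{10}.
$$

This proves (ii), and the last assertion follows from (i) and (ii). ■

We can now bound the number of iterations.

**THEOREM 2** *Assume that $\mathcal I(\tau)\le m/20$ and $0<\epsilon\le B/2$. Let $N_\epsilon$ be the first $k$ at which the CG-PPD algorithm has $f(\alpha^k)-f^*\le\epsilon$. Then*

$$
\mathbb E N_\epsilon=O\Big(\frac lq\Big(\ln\frac B\epsilon+\frac{\tau lC^2}\epsilon\Big)\Big). \tag{11}
$$

*If $Q\succeq\sigma I$ with $\sigma>0$, then also $\mathbb E N_\epsilon=O\big((l/q)(1+\tau/\sigma)\ln(B/\epsilon)\big)$.*

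*Proof* Put $E_k=f(\alpha^k)-f^*$. By (6) this sequence is nonincreasing. Proposition 1(ii) gives $\Delta(\alpha^k)\ge\psi(E_k)$, where

$$
\psi(E)=\frac{E^2}{aE+b},\qquad\psi(0)=0,
$$

with $a=2$ and $b=4\tau lC^2$. If $Q\succeq\sigma I$, then $\|\alpha^k-\alpha^*\|^2\le2E_k/\sigma$, and we may take instead $a=2+8\tau/\sigma$ and $b=0$. In both cases $\psi$ is increasing.

We claim that, for every outcome and every $k$,

$$
6l\theta_k\ge\psi(E_k). \tag{12}
$$

This holds for $k=0$, because $6l\theta_0=2B$, and it is preserved when $\theta$ does not change. If $\theta_k$ is rejected, Theorem 1(i) gives
$$6l\theta_{k+1}=3l\theta_k\ge\Delta(\alpha^k)\ge\psi(E_{k+1}).$$

Call iteration $k$ *successful* if $\Gamma(\alpha^k,W^k)\ge m\theta_k/10$. By (6) and (12), a successful iteration satisfies

$$
E_k-E_{k+1}\ge\frac{m\theta_k}{20}\ge\frac m{120\,l}\,\psi(E_k). \tag{13}
$$

If also $E_{k+1}>\epsilon$, then $[E_{k+1},E_k]\subset[\epsilon,B]$, and the integral of $1/\psi$ over $[E_{k+1},E_k]$ is at least $m/(120l)$. Hence the number of successful iterations with $k<N_\epsilon$ is at most

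$$
N_1=1+\frac{120\,l}m\Big(a\ln\frac B\epsilon+\frac b\epsilon\Big).
$$

A rejection with $k<N_\epsilon$ requires $3l\theta_k\ge\psi(\epsilon)$. The number of these rejections is therefore at most

$$
N_2=1+\log_2\Big(\frac B\epsilon\Big(a+\frac b\epsilon\Big)\Big).
$$

By Theorem 1(ii), given the past, each iteration is successful or ends in a rejection with probability at least $1/2$. The event $\{k<N_\epsilon\}$ depends only on the past. Summing over $k$ gives $\frac12\mathbb E N_\epsilon\le N_1+N_2$. Both estimates follow, since $m\ge q/5$. ■

In particular, with probability one, every limit point of $\{\alpha^k\}$ is a solution.

For problem (1) with $\alpha^0=0$ we can take $B=lC$. Proposition 4, with $\tau_0=\epsilon/(lC^2)$ in its first part, then gives the following result.

**COROLLARY 1** *Apply the CG-PPD algorithm to problem* (1) *with $\alpha^0=0$ and $B=lC$, and let $0<\epsilon\le lC/2$.*

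(i) *For every positive semidefinite $Q$, the expected number of iterations is bounded by* (4) *if*
$$
r=\Big\lfloor\frac m{80\ln(2+m\lambda_1C^2/(4\epsilon))}\Big\rfloor,\qquad \tau=\max\Big\{\frac\epsilon{lC^2},\frac{20\,T(r)}l\Big\}.
$$

(ii) *If $\lambda_i\le Al\,i^{-1-\beta}$ for all $i$ and $\tau=c_\beta Am^{-\beta}$, then, with a constant depending only on $\beta$,*
$$
\mathbb E N_\epsilon=O\Big(\frac lq\ln\frac{lC}\epsilon+\frac{A\,l^2C^2}{q^{1+\beta}\,\epsilon}\Big).
$$

Since $T(r)\le l\max_iQ_{ii}$, the first bound is never worse than (3) divided by $q$. In the second, the polynomial term in the total number of kernel columns decreases like $q^{-\beta}$.

*Remark 1 (unknown spectrum).* The eigenvalues are used only to choose $\tau$. If they are unknown, one can try $\tau=2^j\epsilon/(lC^2)$ for $j=0,1,\dots$. Each run starts from the last iterate and lasts four times the bound (11). Let $j^*$ be the first index with $\mathcal I(\tau)\le m/20$. From $j^*$ on, each run reaches accuracy $\epsilon$ with probability at least $3/4$, while the lengths of the runs at most double. Hence (11) holds for the value of $\tau$ at $j^*$, with its logarithmic term multiplied by $j^*+1$.

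*Remark 2 (cost of an iteration).* The functions $\varphi_1,\dots,\varphi_t$ depend only on the projection of $v$ onto the subspace $\mathcal S$ spanned by $X'p^1,\dots,X'p^t$. Thus $\mu_t$ is the product of a measure on $\mathcal S$ and a centered Gaussian measure on $\mathcal S^\perp$. A point of $\mathcal S$ that satisfies the inequality of Proposition 3(i) for the first factor also satisfies it for $\mu_t$. So step (i) is a computation in dimension at most $m$, and coordinates on $\mathcal S$ are obtained from the numbers $(p^i)'Qp^j$, which involve only $Q_{WW}$.

The minimizer of $\Phi_t$ is given by the small quadratic program (9). The function $\Phi_t$ has modulus of convexity $1$. By (8) and (10), its gradient has Lipschitz constant at most $\kappa=1+\|Q_{WW}\|/(2\tau)$. The condition $\mathcal I(\tau)\le m/20$ implies $\ln\kappa=O(q+\ln l)$, so the sampling cost is polynomial in $q$ and $\ln l$.

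Finally, the vectors $g^t$ and $\nabla f(\alpha^{k+1})$ are obtained from $\nabla f(\alpha^k)$ and the columns indexed by $W$. Apart from sampling, an iteration therefore requires at most $q$ columns, $O(lq^2)$ operations, and at most $m+1$ convex quadratic programs in at most $q$ variables.

## 5. On the optimality of the rate

The following bound applies to every way of choosing the working sets, including rules that know the solution. It allows $\tau=0$, and so it covers SVM$^{light}$ and SMO as well as the PPD algorithm.

**THEOREM 3** *Let $l\ge4q$ be even, let $\Lambda_1\ge\dots\ge\Lambda_l\ge0$, and put*
$$S=4q\Lambda_{4q}+\sum_{i>4q}\Lambda_i.$$
*There are labels $y$ and a positive semidefinite matrix $Q$, with $\lambda_i\le\Lambda_i$ for all $i$, such that the following holds for every $C>0$.*

*Problem* (1) *has $f^*=-lC$. Let $\alpha^0=0$, and let each step satisfy Step 2 for an arbitrary set $W^k$ with $|W^k|\le q$ and an arbitrary parameter $\tau_k\ge0$. If $f(\alpha^k)-f^*\le\epsilon$ with $\epsilon=lC/2$, then*

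$$
k\ge\frac lq\max\Big\{\frac12,\ \frac{C^2S}{192\,\epsilon}\Big\}.
$$

*Proof* Take $l/2$ labels of each sign. We shall choose $Q$ with $Qe=0$. Then $Ce$ is feasible and $f(\alpha)\ge-e'\alpha$, so $f^*=-lC$.

The inequality $f(\alpha^k)\le-lC/2$ forces $e'\alpha^k\ge lC/2$. Thus $\alpha^k$ has at least $l/2$ nonzero components, and $k\ge l/(2q)$. If $S=0$, we take $Q=0$ and the proof is complete. For $S>0$ the argument has two parts.

a. *The matrix.* Put
$$\omega=\frac S{2l},\qquad\bar\nu_j=\Big\lfloor\frac{\min\{\Lambda_j,\Lambda_{4q}\}}\omega\Big\rfloor,\quad j=1,\dots,l.$$
Then $\sum_j\bar\nu_j\ge S/\omega-l=l$. Also $\bar\nu_1=\dots=\bar\nu_{4q}\le l/(2q)$, because $4q\Lambda_{4q}\le S$.

Divide $\{1,\dots,l\}$ into consecutive groups of sizes $\bar\nu_1,\bar\nu_2,\dots$, shortening the last group if necessary. The first $2q$ groups are complete and have equal size. Let $H$ be the matrix that sums the components of a vector over each group, let $\nu=He$ be the vector of group sizes, and define

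$$
Q=\omega H'\Big(I-\frac{\nu\nu'}{\|\nu\|^2}\Big)H.
$$

Then $Qe=0$ and $0\preceq Q\preceq\omega H'H$. The nonzero eigenvalues of $\omega H'H$, in nonincreasing order, are the numbers $\omega\nu_j\le\Lambda_j$. Hence $\lambda_j\le\Lambda_j$ for all $j$. The matrix $Q$ arises from the linear kernel when $x^i$ is $y_i$ times the $i$th row of $X$.

If $d$ has at most $q$ nonzero components, so has $u=Hd$. Therefore
$$(\nu'u)^2\le q\nu_1^2\|u\|^2\le\tfrac12\|\nu\|^2\|u\|^2,\qquad (e'd)^2\le q\|u\|^2.$$
It follows that

$$
d'Qd\ge\frac\omega2\|u\|^2\ge\frac\omega{2q}(e'd)^2. \tag{14}
$$

b. *The steps.* Consider iteration $j$, with step $d=\alpha^{j+1}-\alpha^j$. Let $d^*$ be an optimal step of its subproblem and $\Gamma$ the optimal decrease. By first-order optimality, any feasible step $\tilde d$ of the subproblem falls short of $\Gamma$ by at least $\frac12\|X'(\tilde d-d^*)\|^2$.

Applying this to $\tilde d=0$, and to $\tilde d=d$ together with (6), gives $\|X'd^*\|^2\le2\Gamma$ and $\|X'(d-d^*)\|^2\le\Gamma$. Thus

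$$
d'Qd\le(1+\sqrt2)^2\,\Gamma\le12\big(f(\alpha^j)-f(\alpha^{j+1})\big).
$$

Let $P=-f(\alpha^k)\ge lC/2$ be the total decrease. By (14) and the Cauchy–Schwarz inequality,

$$
P\le e'\alpha^k=\sum_{j<k}e'(\alpha^{j+1}-\alpha^j)\le\sqrt{\frac{24\,q\,k\,P}{\omega}}.
$$

Hence $k\ge\omega P/(24q)\ge SC/(96q)$, which is the asserted bound. ■

Take $\Lambda_i=Al\,i^{-1-\beta}$, so that $S\ge Al(4q)^{-\beta}$. Together with Corollary 1(ii), the theorem determines the complexity of this class for $q\ge3$ and even $l\ge4q$. The worst-case number of iterations needed by the best selection rule to halve the error at the origin is

$$
\Theta\Big(\frac lq\Big(1+\frac{AC}{q^\beta}\Big)\Big), \tag{15}
$$

with constants depending only on $\beta$. The CG rule attains this order in expectation.

## 6. On the center of the proximal term

In Theorem 3 the proximal term is centered at the current iterate. We now allow its center to move. Given $\alpha^0$, $B$, $\tau$ and $\epsilon$, put

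$$
\rho=\frac\tau{20},\qquad D^2=lC^2,\qquad J=\Big\lceil8\sqrt{\rho D^2/\epsilon}\,\Big\rceil,\qquad\epsilon'=\frac{\rho D^2}{J^4},\qquad B'=B+65\rho D^2 .
$$

**ACCELERATED CG-PPD ALGORITHM**

*Initialization:* Set $\hat\alpha^0=u^0=\alpha^0$.

*For* $j=1,\dots,J$:

1. Apply the CG-PPD algorithm to $f_j(\alpha)=f(\alpha)+\rho\|\alpha-u^{j-1}\|^2$, with data $\hat\alpha^{j-1}$, $\tau$ and $B'$. Stop as soon as $492\,l\theta_k\le\epsilon'$, and call the current iterate $\hat\alpha^j$.
2. Set $u^j=\hat\alpha^j+\frac{j-1}{j+2}(\hat\alpha^j-\hat\alpha^{j-1})$.

*Return* $\hat\alpha^J$.

Every subproblem still has the form (2), with weight $\tau+\rho$ and a shifted center. The iterates remain feasible, and each inner iteration changes at most $q$ variables and uses at most $q$ columns.

**THEOREM 4** *Assume that $B\ge f(\alpha^0)-f^*$, $0<\epsilon\le B/2$, $\tau\ge\epsilon/(lC^2)$ and $\mathcal I(\tau)\le m/40$. Then, with probability one, the algorithm terminates and $f(\hat\alpha^J)-f^*\le\epsilon$. The expected total number of inner iterations is*

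$$
O\Big(\frac lq\sqrt{\frac{\tau lC^2}\epsilon}\ \ln\frac{B+\tau lC^2}\epsilon\Big).
$$

*Proof* The Hessian of $f_j$ is $Q+2\rho I$. For this matrix, $\mathcal I(\tau)$ is at most $m/40+m\rho/(2\tau)=m/20$. Suppose for the moment that $B'$ bounds the initial error of the $j$th inner run. Then the proof of Theorem 2 applies with $\sigma=2\rho$, $a=82$ and $b=0$.

By (12), the error in $f_j$ is always at most $492\,l\theta_k$. So $\hat\alpha^j$ minimizes $f_j$ over $\mathcal F$ to within $\epsilon'$. By the first inequality in (13), at most $9840\,l/m$ successful iterations occur for each value of $\theta$. The run uses $O(\ln(B'/\epsilon'))$ values of $\theta$. By Theorem 1(ii), its expected length is $O((l/q)\ln(B'/\epsilon'))$.

We use Proposition 2 of ref. [19], with zero smooth part and Lipschitz parameter $2\rho$. It states that, if $\hat\alpha^i$ minimizes $f_i$ over $\mathcal F$ to within $\epsilon'$ for all $i\le j$, with $u^i$ as above, then

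$$
f(\hat\alpha^j)-f^*\le\frac{4\rho}{(j+1)^2}\Bigg(\|\alpha^0-\alpha^*\|+2\sum_{i\le j}i\sqrt{\frac{\epsilon'}\rho}+\sqrt{\sum_{i\le j}\frac{i^2\epsilon'}\rho}\Bigg)^2.
$$

For $j\le J$ the three terms in parentheses are at most $D$, $2D$ and $D$. Hence

$$
f(\hat\alpha^j)-f^*\le\frac{64\rho D^2}{(j+1)^2}. \tag{16}
$$

The number $B'$ is a valid bound for the first run, since $u^0=\alpha^0$. If it is valid for the first $j$ runs, then (16), $\|\hat\alpha^j-u^j\|\le D$ and $\min_{\mathcal F}f_{j+1}\ge f^*$ show that it is valid for the next. By induction, (16) holds for $j=J$, and gives the accuracy $\epsilon$.

Finally, $\rho D^2\ge\epsilon/20$ implies $J=O(\sqrt{\tau lC^2/\epsilon})$ and $B'/\epsilon'\le J^4(65+20B/\epsilon)$. Summing over the $J$ runs completes the proof. ■

With the data of Corollary 1(i), the bound is of order $(l/q)\big(1+C\sqrt{T(r)/\epsilon}\big)$, up to the logarithm. On the class in (15), the initial error is halved in

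$$
O\Big(\frac lq\sqrt{1+\frac{AC}{q^\beta}}\ \ln\Big(2+\frac{AC}{q^\beta}\Big)\Big)
$$

expected iterations. For large $C$ this is below the lower bound of Theorem 3. In the worst case, a suitably centered proximal term thus gives a saving that no choice of working sets can give without it.

## 7. Conclusion and remarks

We have shown that working sets of size $q$ can remove from the complexity of SVM decomposition a number of leading eigenvalues equal to $q$, up to a logarithmic factor. This holds in the presence of the bounds and of the equality constraint. The condition $\mathcal I(\tau)\le m/20$ also gives a meaning to the proximal parameter: it identifies the full proximal point steps whose decrease can be matched at the rate $q/l$ per iteration.

Theorems 1 and 2 use little of the structure of (1). With $k_0\ge1$ equality constraints, Proposition 2 must preserve $k_0+2$ sums, so one takes $m=\lfloor q/(k_0+2)\rfloor\ge1$ and reads $l/m$ for $l/q$. A continuous separable convex term $\sum_ih_i(\alpha_i)$ can also be added to $f$. One subtracts the increments $h_i(\alpha_i+\delta_i)-h_i(\alpha_i)$ in (5) and in $w_i$, and subtracts $s$ times their $z^t$-weighted sum in $\varphi_t$. Lemma 1 then follows from the convexity of the $h_i$, and the other arguments are unchanged. In both extensions, problem (5) may cost more to solve.

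Our upper bounds concern the CG rule and say nothing about the selection rule of SVM$^{light}$. For general spectra, a logarithmic factor separates the numbers of removed eigenvalues in the upper and lower bounds, and the lower bound is proved only for halving the initial error. The sampling step is polynomial but expensive, and we have not tested the method numerically. It remains to be seen whether a cheaper center gives the same guarantee.

## Appendix A

*Proof of Proposition 1* Since $\frac12\|v-X'd\|^2\ge0$, we have

$$
f(\alpha)-f(\alpha+d)=-g'd-\tfrac12\|X'd\|^2\le\tfrac12\|v\|^2-(g+Xv)'d.
$$

Subtracting $\tau\|d\|^2$ and maximizing gives (i).

For (ii), let $R=\|\alpha-\alpha^*\|$ and $s=E/(E+2\tau R^2)$, and take $d=s(\alpha^*-\alpha)$. By convexity, $\Delta(\alpha)\ge sE-\tau s^2R^2\ge sE/2$. ■

*Proof of Proposition 2* Start from $z=\eta e$. While $z$ has at least four positive components, choose four of them and a nonzero vector $h$, supported on these, with $e'h=u'h=w'h=0$.

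The vector $h$ has components of both signs. Hence there are largest numbers $s_+,s_->0$ with $z+s_+h\ge0$ and $z-s_-h\ge0$. Replace $z$ by the first vector with probability $s_-/(s_++s_-)$, and by the second otherwise.

This step preserves the mean and the three sums, takes $O(1)$ operations, and makes at least one more component zero. So at most $N$ steps are needed. ■

*Proof of Proposition 3* One-dimensional marginals of a log-concave measure are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ satisfies $\Pr(\xi\ge0)\ge\exp(-1)$, which is Grünbaum's inequality, and its density is at most $1$ [24, section 5]. Under the hypothesis of (i), the value at $v$ of any nonzero linear functional is within $1/30$ of a standard deviation from its mean. Every closed half-space containing $v$ therefore has measure at least $\exp(-1)-1/30>1/3$.

For (ii) we use the following result [24,25]; see ref. [26] for improved exponents. Suppose that a log-concave density on $R^N$ can be evaluated up to a constant factor. Suppose also that we know a ball of radius $r_0$ contained in its upper level set of measure $1/8$, and that the mean square distance from the center of this ball is at most $R_0^2$. Then a sample within total variation distance $\zeta'$ can be generated in time polynomial in $N$, $\ln(R_0/r_0)$ and $1/\zeta'$.

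Translate and scale so that $U$ has modulus of convexity $1$ and minimum $U(0)=0$. Integration by parts gives
$$\int\|v\|^2d\mu\le\int v'\nabla U(v)\,d\mu=N.$$
Let $c=1/(100\kappa)$. The set $\{U\le c\}$ lies in a cube of side $2\sqrt{2c}$, and $\int\exp(-U)\ge(2\pi/\kappa)^{N/2}$. Its measure is thus at most $(4c\kappa/\pi)^{N/2}<1/8$. It also contains the ball of radius $1/(8\kappa)$ about the origin. So we may take $R_0/r_0=8\kappa\sqrt N$.

Let $v$ be the average of $n_0=\lceil1800N/\zeta\rceil$ independent exact samples. The expectation of $(v-\bar v)'\Sigma^{-1}(v-\bar v)$ is $N/n_0$. By Markov's inequality, the condition in (i) fails with probability at most $\zeta/2$. Using approximate samples with $\zeta'=\zeta/(2n_0)$ adds at most $\zeta/2$ to this probability. ■

*Proof of Proposition 4* In case (i), the first $r$ terms of $\mathcal I(\tau)$ add up to at most $r\ln(1+m\lambda_1/(4l\tau_0))\le m/80$. The remaining terms add up to at most $mT(r)/(4l\tau)\le m/80$.

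In case (ii), let $b_\beta=\int_0^\infty\ln(1+x^{-1-\beta})\,dx$, which is finite. Comparing the sum with an integral gives

$$
\mathcal I(\tau)\le\int_0^\infty\ln\Big(1+\frac{mA}{4\tau}x^{-1-\beta}\Big)dx=b_\beta\Big(\frac{mA}{4\tau}\Big)^{1/(1+\beta)}.
$$

This is at most $m/40$ when $\tau\ge c_\beta Am^{-\beta}$ with $c_\beta=(40b_\beta)^{1+\beta}/4$. ■
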